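# When Do Beliefs Determine a Symbolic Causal Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two symbolic causal networks can have logically equivalent databases and still disagree about actions. We ask whether the disagreement can persist when their assumptions carry probabilities and their Dempster–Shafer belief functions coincide. We answer this for networks over a fixed set of propositions whose micro theories rest on independent assumptions and are *defeasible*, meaning that each asserts nothing with positive probability. We show that (1) the sets of causal orderings that one belief function can leave open are, read backwards, exactly the antimatroids; (2) two networks have the same belief function precisely when local arc reversals connect them, which gives an exact test of whether beliefs determine the effects of actions; (3) every Boolean functional causal model with independent disturbances is determined by its belief function, counterfactuals included, once its equations are suspended independently with a common probability $0<\varepsilon<1$; and (4) almost every network on any causal structure is so determined. The first three results assume neither faithfulness nor generic parameters.

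## Introduction

Take a database in which a coin sets a switch and the switch controls a lamp:

$$\Delta=\begin{array}{lcl}\neg\mathsf{ab}_1&\supset&(\mathsf{switch}\equiv\mathsf{heads})\\ \neg\mathsf{ab}_2&\supset&(\mathsf{lamp}\equiv\mathsf{switch}).\end{array}$$

Suppose that the coin is fair and abnormalities never occur. Then our beliefs about the switch and the lamp form a symmetric probability distribution, which could equally have come from a lamp that controls a switch.

Now let each abnormality occur independently with probability $.1$, and measure the belief in a sentence by the probability that it is provable. No network in which the lamp comes first can reproduce these beliefs, as long as its two micro theories are independent. In such a network, the theory of the lamp must sometimes assert $\mathsf{lamp}$, because $\mathsf{lamp}$ has positive belief. The theory of the switch must sometimes assert nothing, because total ignorance has positive probability. So the network would sometimes know $\mathsf{lamp}$ and nothing else, which never happens in $\Delta$. A little ignorance has revealed the direction of causation.

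It does not always do so. Let the theory of the switch assert either nothing or $\mathsf{switch}$, each with probability $1/2$. Let the theory of the lamp assert nothing, $\mathsf{lamp}$, or $\mathsf{lamp}\equiv\mathsf{switch}$, each with probability $1/3$. The resulting states of knowledge are

$$\mathsf{true},\quad \mathsf{switch},\quad \mathsf{lamp},\quad \mathsf{lamp}\equiv\mathsf{switch},\quad \mathsf{lamp}\wedge\mathsf{switch},$$

with probabilities $\frac16,\frac16,\frac16,\frac16,\frac13$. By symmetry, the mirror-image network holds the same beliefs. Yet forcing the switch off gives $\neg\mathsf{lamp}$ a belief of $1/3$ in one network and $0$ in the other.

Darwiche and Pearl (1994) introduced symbolic causal networks and proposed two uses for them that meet in these examples. One is Dempster–Shafer reasoning with probabilities on assumptions (Laskey & Lehner 1989). The other is reasoning about actions, where they exhibit logically equivalent circuits that respond differently to one intervention. Our question is how much of this ambiguity survives when the whole belief function is given.

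For probabilistic networks the situation is familiar. Every ordering of the variables supports a network for a given distribution, and a faithful distribution identifies the structure up to Markov equivalence (Verma & Pearl 1990). Even experiments generally leave counterfactuals open (Bareinboim et al. 2022).

For belief functions, it is known that removing a marginal can leave negative masses, so the chain rule does not always yield a network (Kłopotek 2017; see also Jiroušek, Kratochvíl, & Shenoy 2023). Kłopotek admits such masses and learns structure from independence tests. We use their presence as the evidence for causal direction.

The closest identification result is the causal de Finetti theory of Guo et al. (2023). There, independently drawn conditional distributions allow a structure to be read from the independences of exchangeable data, provided the data are faithful to it. We too rely on independently drawn mechanisms. For belief functions we obtain a complete description of equivalence, including every exceptional case.

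## Beliefs and Mechanisms

Let $V$ be a set of $n$ atomic propositions and let $\Omega$ be the set of its truth assignments, called worlds. For $A\subseteq\Omega$ and $S\subseteq V$, let $A^S$ be the set of worlds that agree on $S$ with some member of $A$. We say that $A$ is **about** $S$ when $A^S=A$, and **silent on** $S$ when $A^S=\Omega$. We use two elementary identities throughout:

$$(A^S)^{S'}=A^{S\cap S'},\qquad (C\cap A)^S=C\cap A^S\quad\text{if }C\text{ is about }S.\tag{1}$$

A symbolic causal network attaches a micro theory to each node $v$ of a directed acyclic graph on $V$. The theory mentions only $v$, its parents $P$, and exogenous propositions, and it entails no nonvacuous clause that omits $v$. Once the exogenous propositions are fixed, its models form a set that is about $P\cup\{v\}$ and silent on $P$. We call such a set a **mechanism** for $v$ with causes $P$. It allows one or both values of $v$ for each state of $P$.

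We assume throughout that the exogenous propositions are independent random assumptions and that no two micro theories share one. Any distribution over mechanisms can be written in this form, by letting the first true assumption in a list select the mechanism. We therefore work directly with the following objects, and write $\sim$ for equality in distribution.

**Definition 1 (Network)** *A network is a directed acyclic graph on $V$ together with independent random mechanisms $T_v$, whose causes are the parents of $v$. Its state of knowledge is $R=\bigcap_vT_v$, and its belief function is $\mathrm{Bel}(A)=\Pr(R\subseteq A)$. Two networks are the same when $T_v\sim T'_v$ for every $v$.*

If $T_v$ never depends on a parent $u$, we delete the arc $u\to v$. The graph is then determined by the mechanisms. In Dempster–Shafer terms, the $T_v$ are conditional belief functions and $\mathrm{Bel}$ is their combination by Dempster's rule (Jiroušek, Kratochvíl, & Shenoy 2022).

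An **action** sets some propositions to constants by replacing their mechanisms. A **counterfactual** concerns the joint outcome of several actions under one draw of the mechanisms. Networks that are the same agree on both.

By Möbius inversion, giving a belief function is the same as giving the distribution of a random nonempty set $R\subseteq\Omega$ (Shafer 1976).

**Definition 2 (Defeasibility)** *A belief function, or a network inducing it, is defeasible when $\Pr(R=\Omega)>0$. A network is determined when every network on $V$ with its belief function is the same network.*

Defeasible belief functions are also called non-dogmatic. A network is defeasible exactly when each $T_v$ equals $\Omega$ with positive probability. Guarding each micro theory with an abnormality of positive probability ensures this.

## Causal Orderings

Call an ordering of $V$ **causal** for a belief function when it is a topological ordering of some network inducing that belief function. In the first example the lamp could not come first, because our beliefs could not be generated by first drawing what is known about the lamp and then adding independent knowledge that is silent on it. The next definition isolates this property.

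**Definition 3 (Autonomy)** *A set $S\subseteq V$ is autonomous for $R$ when there is a random set $K$, independent of $R$ and always silent on $S$, such that $R\sim R^S\cap K$.*

The sets $\emptyset$ and $V$ are always autonomous. If $\mathrm{Bel}$ is a probability distribution, every set is autonomous.

**Lemma 1** *Let $R$ be defeasible.*

*(a) If $S$ is autonomous, then $K$ is distributed as $R$ given $R^S=\Omega$. Moreover, $S$ is autonomous precisely when, for all $B\subseteq\Omega$,*

$$\Pr(R=B)\Pr(R^S=\Omega)=\Pr(R^S=B^S)\,\Pr(R^S=\Omega,\ R\cap B^S=B).\tag{2}$$

*(b) An ordering is causal precisely when all its prefixes are autonomous.*

*(c) Each causal ordering belongs to exactly one network inducing $R$. For prefixes $S\subseteq S'$, this network satisfies*

$$\bigcap_{v\in S'\setminus S}T_v\ \sim\ \big(R^{S'}\text{ given }R^S=\Omega\big).\tag{3}$$

**Proof.** (a) If $K$ is silent on $S$, then $(R^S\cap K)^S=R^S$. Conditioning both sides of $R\sim R^S\cap K$ on silence on $S$ gives the first claim. For any independent $K$ that is silent on $S$,

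$$\Pr(R^S\cap K=B)=\Pr(R^S=B^S)\Pr(K\cap B^S=B).$$

So (2) says that the only candidate for $K$ succeeds.

(b, c) Let $S$ be a prefix of a topological ordering of a network. The set $\bigcap_{v\notin S}T_v$ is silent on $S$, since any assignment to $S$ can be extended one proposition at a time. Hence $R^S=\bigcap_{v\in S}T_v$, and $S$ is autonomous. Independence of the mechanisms gives (3). Applied to consecutive prefixes, (3) gives uniqueness.

Conversely, suppose that the prefixes $S_0,\dots,S_n$ of $v_1,\dots,v_n$ are autonomous, with witnesses $K_0,\dots,K_n$. Choose independent sets $T_{v_i}\sim (K_{i-1})^{S_i}$. Each is a mechanism for $v_i$ with causes $S_{i-1}$. By (1), $R^{S_i}\sim R^{S_{i-1}}\cap T_{v_i}$, with the two sets on the right independent. Induction gives $R\sim\bigcap_iT_{v_i}$. ∎

We must now find which families of sets can be the autonomous ones. They obey one law and no others.

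**Theorem 1** *A family of subsets of $V$ is the family of autonomous sets of a defeasible belief function precisely when it contains $\emptyset$ and $V$ and is closed under intersection.*

To prove necessity, we alternately forget and regenerate knowledge outside two sets. Alternation of this kind is classical in the theory of sufficiency (Burkholder 1961). We compose the steps backwards, as in coupling from the past (Propp & Wilson 1996).

**Proof of necessity.** Let $S$ and $S'$ be autonomous, with independent witnesses $K$ and $K'$, and put $I=S\cap S'$. Define a random map on sets of worlds by

$$F(A)=(A^S\cap K)^{S'}\cap K'.$$

If $F$ is independent of $R$, two applications of autonomy give $F(R)\sim R$. The identities (1) give three further properties:

1. $F(A)^I=A^I$.
2. $F(C\cap A)=C\cap F(A)$ whenever $C$ is about $I$.
3. If $K=K'=\Omega$, then $F(A)=A^I$.

Take copies $F_1,F_2,\dots$ of $F$, independent of each other and of $R$. By Lemma 1(a) and defeasibility, the event $K=K'=\Omega$ has positive probability. So the first index $N$ at which it occurs is almost surely finite. Put

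$$L=F_1\circ\cdots\circ F_{N-1}(\Omega).$$

The set $L$ is independent of $R$, and it is silent on $I$ by property 1. For $t\ge N$, properties 1 and 3, followed by property 2, give

$$F_1\circ\cdots\circ F_t(R)=F_1\circ\cdots\circ F_{N-1}(R^I)=R^I\cap L.$$

For each fixed $t$, the left side is distributed as $R$. Since $\Pr(N>t)\to0$, we conclude that $R\sim R^I\cap L$. ∎

For sufficiency we need a supply of examples. A **rule base** is a set of nontautologous clauses, each with at least one positive literal, that includes the fact $v$ for every $v\in V$. Each clause is activated by its own independent assumption, with probability strictly between $0$ and $1$. The set $R$ consists of the models of the active clauses. It is defeasible, and it always contains the all-true world.

Call an event *decreasing* if deactivating clauses preserves it. Harris's inequality (1960) says that decreasing events of independent bits have nonnegative covariance. We need a strict form: *if two decreasing events both depend on some assumption $a$, their covariance is positive.* Indeed, their covariance given either value of $a$ is nonnegative. Both conditional probabilities drop strictly when $a$ is switched on, so the remaining term in the law of total covariance is positive.

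**Lemma 2** *In a rule base, $S$ is autonomous precisely when every clause whose positive atoms lie in $S$ has all its atoms in $S$.*

**Proof.** Suppose the condition holds. Every clause not contained in $S$ is then satisfied by making all atoms outside $S$ true. So the active clauses of this kind define a set that is silent on $S$. The other active clauses, which are independent of them, define $R^S$. Thus $S$ is autonomous.

Now suppose that a clause $c$ has its positive atoms in $S$ and has an atom $r\notin S$. Let $C$ be the set of worlds making all of $S$ true. Consider the decreasing events

$$D=\{R^S=\Omega\},\qquad D'=\{R\supseteq C\}.$$

We always have $R^S\supseteq C$. In a representation $R^S\cap K$, therefore, $D$ is decided by the first factor and $D'$ by the second. Autonomy would make the two events independent.

But both depend on the assumption for the fact $r$. Event $D'$ holds when nothing is active, and fails when $r$ alone is active. Event $D$ fails when the active clauses are $c$ and the facts for its atoms outside $S$, since these entail the part of $c$ inside $S$. If $r$ is then deactivated, $D$ holds: make $r$ false and the other atoms outside $S$ true. The events thus have positive covariance, and $S$ is not autonomous. ∎

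**Proof of sufficiency in Theorem 1.** Let $\mathcal C$ be the given family. For each $S\notin\mathcal C$, choose $r_S\notin S$ in the smallest member of $\mathcal C$ that contains $S$. Take the rule base consisting of all facts and the clauses $r_S\supset\bigvee S$. Each such $S$ is nonempty, so these clauses have positive literals. A set outside $\mathcal C$ violates the condition of Lemma 2 at its own clause. A member of $\mathcal C$ satisfies the condition, because it contains $r_S$ whenever it contains $S$. ∎

Call a set $\mathcal O$ of orderings **closed** when it contains every ordering whose prefixes are all intersections of prefixes of members of $\mathcal O$. Read backwards, the nonempty closed sets are exactly the sets of basic words of antimatroids on $V$ (Edelman & Jamison 1985; Korte, Lovász, & Schrader 1991).

**Theorem 2** *A nonempty set of orderings is the set of causal orderings of a defeasible belief function precisely when it is closed.*

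**Proof.** Necessity follows from Theorem 1 and Lemma 1(b). For sufficiency, apply Theorem 1 to the family of all intersections of prefixes of the given orderings, and use Lemma 1(b) again. ∎

Defeasibility cannot be dropped. Add to $\Delta$ the indefeasible sentence $\mathsf{copy}\equiv\mathsf{switch}$. Both $(\mathsf{switch},\mathsf{lamp},\mathsf{copy})$ and $(\mathsf{copy},\mathsf{lamp},\mathsf{switch})$ are then causal. Closure would make $(\mathsf{lamp},\mathsf{switch},\mathsf{copy})$ causal too. Deleting its last proposition would give a network for $\Delta$ with the lamp first, which we saw to be impossible.

## Equivalent Networks

The intersection law lets us replace a search through all rival networks by a test on pairs of micro theories.

**Definition 4 (Reversible Arc)** *Let $u\to v$ be an arc that is the only directed path from $u$ to $v$. Let $W$ consist of the parents of $u$ and the parents of $v$ other than $u$. The arc is reversible when there are independent random mechanisms, $T'_v$ with causes $W$ and $T'_u$ with causes $W\cup\{v\}$, such that*

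$$T'_v\cap T'_u\sim T_u\cap T_v.$$

Reversing the arc means substituting the new mechanisms. The result is acyclic: some topological ordering has $u$ immediately before $v$, and we may swap them. The belief function is unchanged. The network is different, since the mechanism for $v$ no longer depends on $u$.

In a defeasible network, the displayed condition says exactly that $V\setminus\{u\}$ is autonomous for $Q=T_u\cap T_v$. The new mechanisms are distributed as $Q^{V\setminus\{u\}}$ and as $Q$ given $Q^{V\setminus\{u\}}=\Omega$. Reversibility is therefore decided by applying the quadratic equations (2) to two micro theories.

**Theorem 3** *Two defeasible networks have the same belief function precisely when one can be turned into the other by at most $\binom n2$ arc reversals.*

**Proof.** Only necessity remains. Let $\sigma$ and $\tau$ be topological orderings of the two networks. We first join them by adjacent swaps, passing only through causal orderings.

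Suppose the current ordering agrees with $\tau$ on a final segment, possibly empty. Let $S$ be the set of remaining propositions, and let $p$ be the last of them in $\tau$. Then $S\setminus\{p\}$ is a prefix of $\tau$, so it is autonomous. Move $p$ to the end of $S$, one position at a time. Each new prefix is the intersection of an old prefix with $S\setminus\{p\}$, and is autonomous by Theorem 1. Each intermediate ordering is therefore causal. Every swap removes an inversion relative to $\tau$, so we reach $\tau$ in at most $\binom n2$ swaps.

Now consider one swap, which changes $u,v$ into $v,u$. Let $T$ and $T'$ be the networks belonging to the two orderings. If $T$ has no arc $u\to v$, both orderings are topological for $T$, and Lemma 1(c) says that the networks are the same.

Otherwise, this arc is the only directed path from $u$ to $v$, because they are adjacent in the ordering. By (3), we have $T_w\sim T'_w$ for $w\ne u,v$, and $Q=T_u\cap T_v\sim T'_v\cap T'_u$. Each of $T'_u,T'_v$ is sometimes $\Omega$, so every value of either is a value of $Q$, and is thus about $W\cup\{u,v\}$. Also $T'_v$ does not depend on $u$. Hence the swap is an arc reversal. ∎

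Theorem 3 is a counterpart of Chickering's (1995) theorem that Markov equivalent graphs are connected by reversals of covered arcs. His theorem compares graphs that represent the same *family* of distributions. Theorem 3 needs agreement on a single belief function, however special.

One might hope that some reversals make no difference to actions. None of them is harmless in this way.

**Theorem 4** *Distinct defeasible networks with the same belief function hold different beliefs after some action. Consequently, the following are equivalent for a defeasible network:*

1. *It is determined.*
2. *All networks with its belief function agree with it on every action.*
3. *It has no reversible arc.*

**Proof.** Let $T$ and $T'$ be the two networks. By Lemma 1(c), a topological ordering of $T'$ cannot be topological for $T$. So $T$ has an arc $u\to v$ with $v$ before $u$ in that ordering, and $T'_v$ does not depend on $u$.

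For an assignment $w$ to $V\setminus\{u,v\}$, let $Y_i$ be the set of values that $T_v$ allows for $v$ at $w$ and $u=i$. Choose $w$ so that $\Pr(Y_0\ne Y_1)>0$. Let $X$ be the set of values that $T_u$ allows for $u$ at $w$. It is independent of $(Y_0,Y_1)$, and equals $\{0,1\}$ with positive probability.

Consider three actions: setting $w$ and $u=0$, setting $w$ and $u=1$, and setting $w$ alone. In $T'$ they all leave the same set of possible values for $v$. In $T$ they leave $Y_0$, $Y_1$, and $\bigcup_{i\in X}Y_i$. If the networks agreed on these actions, the three sets would have a common expected size $s$. But

$$\mathbb E|Y_0\cup Y_1|>\tfrac12\big(\mathbb E|Y_0|+\mathbb E|Y_1|\big)=s,$$

so the third set has expected size greater than $s$. This proves the first claim. The equivalences follow from it and Theorem 3. ∎

The equivalence classes can be large. Take the rule base with all facts and all clauses $u\vee v$. Given any ordering, assign each clause to its last atom. This produces $n!$ distinct networks with one belief function.

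Equivalent networks need not even have the same adjacencies. The rule base with three facts and the clause $w\supset u\vee v$ is a network on $w\to v\leftarrow u$, and also a network on $w\to u\leftarrow v$.

## Applications

We now show that these ambiguities are exceptional. Table 1 sets the results beside their probabilistic counterparts.

| | Probability distribution | Belief function of a defeasible network |
|---|---|---|
| Orderings that support a network | all | an antimatroid, read backwards |
| Structure, for almost all parameters | known up to Markov equivalence | known exactly |
| Actions and counterfactuals | not determined in general | determined exactly when no arc is reversible |

Table 1: What a state of belief reveals about the network behind it.

**Functional models and circuits.** Call a defeasible network **functional** when every value of $T_v$ is either $\Omega$ or an equation $[v=g]$, where $g$ is a Boolean function of the parents of $v$. This is a standard model in diagnosis: a component either works in one of its modes or is abnormal and unconstrained. Define the failure rates and the odds of the modes by

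$$\varepsilon_v=\Pr(T_v=\Omega),\qquad o_v(g)=\Pr(T_v=[v=g])/\varepsilon_v.$$

For these networks we can list all the reversible arcs. We write $\oplus$ for exclusive or.

**Theorem 5** *In a functional network, let the arc $u\to v$ be the only directed path from $u$ to $v$, and let $W$ be as in Definition 4. The arc is reversible precisely when*

1. *every $g$ that depends on $u$ and has $o_v(g)>0$ is of the form $u\oplus h$, with $h$ a function of $W$; and*
2. *for each such $h$ and every function $f$ of $W$, we have $o_u(f)=o_v(f\oplus h)$.*

**Proof.** Write distributions as formal sums of sets, with intersection as multiplication and $\Omega$ as the unit. Up to positive factors, $T_u$ has distribution $1+a$ and $T_v$ has distribution $1+b+c$. Here $a=\sum_fo_u(f)[u=f]$, the sum $b$ collects the equations for $v$ that ignore $u$, and $c$ collects those that depend on $u$.

Suppose Condition 1 holds. Then $ac$ and $bc$ are both combinations of the sets $[u=f][v=f\oplus h]$, which are distinct for distinct pairs $(f,h)$. Such a set has coefficient $o_u(f)\,o_v(u\oplus h)$ in $ac$ and coefficient $o_v(f\oplus h)\,o_v(u\oplus h)$ in $bc$. So, given Condition 1, Condition 2 is equivalent to $ac=bc$.

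If both conditions hold, then

$$(1+a)(1+b+c)=(1+b)(1+a+c).$$

Since $[v=u\oplus h]=[u=v\oplus h]$, the factors on the right normalize to distributions of mechanisms for $v$ and for $u$. The arc is reversible.

Conversely, suppose it is reversible. As in Theorem 3, every value of $T'_v$ or $T'_u$ is a value of $T_u\cap T_v$, and so contains all, half, or a quarter of the worlds. A mechanism contains at least half the worlds, and exactly half only when it is an equation for its own proposition. Hence the new mechanisms are functional, with distributions proportional to $1+b'$ and $1+d'$, respectively. Comparing coefficients of $\Omega$ fixes the scale, so

$$(1+a)(1+b+c)=(1+b')(1+d').$$

The sets containing half the worlds give $a+b+c=b'+d'$. The sets in $b$ and $b'$ ignore $u$, whereas those in $a$, $c$ and $d'$ do not. Therefore $b'=b$ and $d'=a+c$. Every equation in $c$ is thus also an equation for $u$, which is Condition 1. The remaining terms give $ac=bc$, and hence Condition 2. ∎

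**Corollary 1** *A functional network is determined in each of the following cases:*

*(a) $\varepsilon_u\le\varepsilon_v$ on every arc $u\to v$.*

*(b) All failure rates are below $1$, and each proposition with parents has a single equation.*

**Proof.** Suppose $u\to v$ is reversible. Some equation for $v$ depends on $u$. Summing Condition 2 over $f$, for the corresponding $h$, gives

$$\frac{1-\varepsilon_u}{\varepsilon_u}=\sum_{g\text{ ignoring }u}o_v(g)<\frac{1-\varepsilon_v}{\varepsilon_v}.$$

This contradicts (a). Under (b) the middle sum is zero, which would force $\varepsilon_u=1$. So no arc is reversible, and Theorem 4 applies. ∎

Case (b) covers ordinary circuits of fallible gates, provided that something is defeasibly believed about each input.

Case (a) covers *every* acyclic Boolean structural causal model with independent disturbances, once each equation is suspended independently with a common probability $\varepsilon\in(0,1)$. The belief function determines each $T_v$, and conditioning on $T_v\neq\Omega$ recovers the original distribution over functions. Parity gates, deterministic relations and cancelling paths are all allowed. So are causes that affect only counterfactuals, as in $v=u\oplus\mathsf{heads}$ with a fair coin. The role of equal failure rates resembles that of equal error variances in linear Gaussian models (Peters & Bühlmann 2014), but here the equations are arbitrary and the rival network need not share the restriction.

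**Rule bases and typical networks.** A rule base of definite clauses with an acyclic dependency graph is a network: assign each clause to its head. The *noisy-OR base* of a graph $\mathcal G$ is the case with all facts and one rule $u\supset v$ for each arc.

**Theorem 6** *Every acyclic rule base of definite clauses is determined. For every directed acyclic graph $\mathcal G$, Lebesgue-almost every choice of distributions over its mechanisms gives a determined network with graph $\mathcal G$.*

**Proof.** For a definite rule base, Lemma 2 says that the autonomous sets are those closed under taking parents. Every causal ordering is then topological for the given network, and Lemma 1(c) gives uniqueness.

The networks on $\mathcal G$ are parametrized by a product of simplices. In its interior they are defeasible and use every arc. For each $S$ that is not closed under parents, one of the equations (2) fails at the noisy-OR base. That equation is therefore a nontrivial polynomial condition on the parameters, and it holds only on a null set. Outside finitely many null sets, every autonomous set is closed under parents, and we conclude as before. ∎

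**Detecting confounding.** Beliefs about just two propositions already carry causal information. Call a pair $(x,y)$ of distinct propositions **confounded** in $\mathcal G$ when some $w\ne x$ has a directed path to $x$ and a directed path to $y$ that avoids $x$. We allow $w=y$.

A joint probability distribution of $x$ and $y$ provides no test for confounding (Pearl 2009, Chapter 6), although data from many environments can (Karlsson & Krijthe 2023). For belief functions there is a single identity to check. Let $M_\phi$ be the event that $R$ contains a model of $\phi$, and consider

$$\Pr(M_{x\wedge\neg y}\cap M_{\neg x})\Pr(M_x)=\Pr(M_{x\wedge\neg y})\Pr(M_x\cap M_{\neg x}).\tag{4}$$

Since $\Pr(M_\phi)=1-\mathrm{Bel}(\neg\phi)$ and $M_\phi\cup M_\psi=M_{\phi\vee\psi}$, this identity involves only beliefs in sentences about $x$ and $y$. All other propositions may be hidden.

**Theorem 7** *If $(x,y)$ is not confounded in $\mathcal G$, then (4) holds in every network on $\mathcal G$. If it is confounded, then (4) fails in almost every network on $\mathcal G$.*

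**Proof.** Let $A$ consist of $x$ and its ancestors. Let $B$ consist of the propositions with a directed path to $y$ avoiding $x$, including $y$. All parents of members of $B$ lie in $B\cup\{x\}$. So $A\cup B$ is closed under parents, and the other mechanisms do not affect (4).

If the pair is not confounded, $A$ and $B$ are disjoint. The events $M_x$ and $M_{\neg x}$ depend only on the mechanisms in $A$. Also $M_{x\wedge\neg y}=M_x\cap E$, where $E$ is the independent event that the mechanisms in $B$ allow $\neg y$ when $x$ is true. Both sides of (4) equal $\Pr(E)\Pr(M_x)\Pr(M_x\cap M_{\neg x})$.

If $w$ confounds the pair, take the noisy-OR base. There $M_x$ is certain, so (4) says that the decreasing events $M_{\neg x}$ and $M_{x\wedge\neg y}$ are independent. But both depend on the assumption for the fact $w$. For the first, activate only the rules on the path from $w$ to $x$, and then toggle that fact. For the second, do the same with the path from $w$ to $y$ that avoids $x$. The strict Harris inequality shows that (4) fails. Being a polynomial identity in the parameters, it then fails almost everywhere. ∎

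## Conclusion

For defeasible networks with independent micro theories, we have described exactly what a belief function leaves open about its causal origin. The possible orderings form an antimatroid, every antimatroid occurs, and the possible networks are connected by local reversals. When no reversal is available, the belief function fixes the structure, the effects of actions, and the counterfactuals.

These results concern exact belief functions, which record what is known in each extension. They do not say that causal direction can be learned from ordinary samples of worlds. They also leave open the description of equivalence when micro theories share assumptions, or when rival networks may introduce hidden propositions.

## References

Bareinboim, E.; Correa, J. D.; Ibeling, D.; and Icard, T. 2022. On Pearl's hierarchy and the foundations of causal inference. In *Probabilistic and Causal Inference: The Works of Judea Pearl*. ACM Books.

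Burkholder, D. L. 1961. Sufficiency in the undominated case. *Annals of Mathematical Statistics* 32:1191–1200.

Chickering, D. M. 1995. A transformational characterization of equivalent Bayesian network structures. In *Proceedings of UAI*, 87–98.

Darwiche, A., and Pearl, J. 1994. Symbolic causal networks. In *Proceedings of AAAI*.

Edelman, P. H., and Jamison, R. E. 1985. The theory of convex geometries. *Geometriae Dedicata* 19:247–270.

Guo, S.; Tóth, V.; Schölkopf, B.; and Huszár, F. 2023. Causal de Finetti: On the identification of invariant causal structure in exchangeable data. In *Proceedings of NeurIPS*. arXiv:2203.15756.

Harris, T. E. 1960. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56:13–20.

Jiroušek, R.; Kratochvíl, V.; and Shenoy, P. P. 2022. On conditional belief functions in the Dempster–Shafer theory. In *Proceedings of BELIEF*.

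Jiroušek, R.; Kratochvíl, V.; and Shenoy, P. P. 2023. On the relationship between graphical and compositional models for the Dempster–Shafer theory of belief functions. In *Proceedings of ISIPTA*, PMLR 215:259–269.

Karlsson, R., and Krijthe, J. 2023. Detecting hidden confounding in observational data using multiple environments. In *Proceedings of NeurIPS*.

Kłopotek, M. A. 2017. Identification and interpretation of belief structure in Dempster–Shafer theory. arXiv:1707.03881.

Korte, B.; Lovász, L.; and Schrader, R. 1991. *Greedoids.* Springer.

Laskey, K. B., and Lehner, P. E. 1989. Assumptions, beliefs, and probabilities. *Artificial Intelligence* 41(1):65–77.

Pearl, J. 2009. *Causality.* Second edition. Cambridge University Press.

Peters, J., and Bühlmann, P. 2014. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* 101:219–228.

Propp, J. G., and Wilson, D. B. 1996. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms* 9:223–252.

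Shafer, G. 1976. *A Mathematical Theory of Evidence.* Princeton University Press.

Verma, T., and Pearl, J. 1990. Equivalence and synthesis of causal models. In *Proceedings of UAI*.
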